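# Between Gaussians, Iterative Proportional Maximum Likelihood Converges to a Gromov–Wasserstein Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional maximum likelihood (IPML) estimates a Schrödinger bridge by alternately regressing backward and forward drifts on simulated trajectories. Its iterates have been seen to leave the bridge when it runs for too long. We ask where they go, and answer exactly for Gaussian marginals and linear priors, in every dimension and at every step size. With infinite data IPML always converges. For almost every prior, the limit pairs the principal axes of the two marginals in order of variance and remembers the prior only through orthogonal changes of frame. At small noise and small step size this coupling solves the inner-product Gromov–Wasserstein problem, whereas the bridge solves optimal transport. With $N$ trajectories per iteration and a linear-kernel Gaussian process, there are no exceptional priors. From every linear prior, Brownian motion included, IPML comes arbitrarily close to this alignment within $O(\ln^2N)$ iterations, with high probability.

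## 1 Introduction

The Schrödinger bridge between distributions $\pi_0$ and $\pi_1$ is the process with these endpoint laws that is closest in KL divergence to a prior diffusion. Vargas et al. (2021) compute it with IPML, which replaces each step of iterative proportional fitting (IPF) by a regression. A forward Euler–Maruyama chain supplies the data for a backward drift, and the backward chain supplies the data for the next forward drift. Both chains use the same fixed noise variance.

Vargas et al. observe that the fitted drift first improves and then slowly deteriorates, and they recommend stopping early. They attribute the deterioration to accumulated sampling error and conjecture bounds on its size. A different question is whether the deterioration has a destination. *If IPML is never stopped, does it solve some other problem?*

A symmetry suggests that it might. The noise is isotropic, so rotating a single time slice of the trajectories commutes with both regressions. The updates therefore see the shape of each slice, but not how one slice is positioned relative to the next. The same invariance distinguishes Gromov–Wasserstein alignment from optimal transport. Our contributions turn this observation into theorems for Gaussian marginals:

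- We show that IPML with infinite data is preconditioned gradient descent on an explicit objective that does not involve the prior (Lemma 1). We find its minimisers and show that every other critical point has a direction of negative curvature (Lemma 2).
- We prove that IPML converges from every linear prior, and identify the limit for almost every one (Theorem 1). The limit is a noisy Gromov–Wasserstein alignment, with a sharp threshold below which a principal component is disconnected (Corollary 1).
- We prove that sampled IPML with a linear-kernel Gaussian process (GP) approaches the same set from every linear prior, even when the prior drift is used as the GP mean (Theorem 2).

## 2 Technical Background

Let $\pi_0=\mathcal N(0,S_0)$ and $\pi_1=\mathcal N(0,S_1)$ on $\mathbb R^d$. The eigenvalues of $S_0$ and $S_1$ are $\lambda_1\ge\dots\ge\lambda_d>0$ and $\mu_1\ge\dots\ge\mu_d>0$ respectively. The two matrices need not commute. We use $T\ge1$ steps of size $\Delta t=1/T$ and volatility $\gamma>0$, and put $\varepsilon=\gamma\Delta t$.

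### 2.1 Forward and Backward Chains

Tuples $A=(A_1,\dots,A_T)$ and $B=(B_1,\dots,B_T)$ of $d\times d$ matrices define two chains,

$$
\begin{aligned}
\mathbb Q_A&:\quad X_0\sim\pi_0,\quad X_k=A_kX_{k-1}+\sqrt\varepsilon\,\xi_k,\\
\mathbb P_B&:\quad Y_T\sim\pi_1,\quad Y_{k-1}=B_kY_k+\sqrt\varepsilon\,\xi'_k,
\end{aligned}
$$

with independent standard Gaussian innovations. The covariances of $X_k$ and $Y_k$ satisfy

$$
\Sigma_0=S_0,\quad \Sigma_k=A_k\Sigma_{k-1}A_k^\top+\varepsilon I,\qquad
\Gamma_T=S_1,\quad\Gamma_{k-1}=B_k\Gamma_kB_k^\top+\varepsilon I .
$$

A prior with drift $M(t)x$ gives the initial tuple $A^{(0)}_k=I+\Delta t\,M((k-1)\Delta t)$. We call $A^{(0)}$ a *linear prior*. Brownian motion is $A_k^{(0)}=I$.

### 2.2 IPML with Infinite Data

The backward step regresses $X_{k-1}$ on $X_k$, and the forward step regresses $Y_k$ on $Y_{k-1}$. Gaussian conditional means are linear. With infinite data, any regression class containing the linear maps therefore returns

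$$
\beta(A)_k=\Sigma_{k-1}A_k^\top\Sigma_k^{-1},\qquad \alpha(B)_k=\Gamma_kB_k^\top\Gamma_{k-1}^{-1}.\tag{1}
$$

One iteration is $A^{(n+1)}=\Phi(A^{(n)})$, where $\Phi=\alpha\circ\beta$. This map is real analytic on the whole space of tuples.

### 2.3 Gromov–Wasserstein Alignment

The inner-product Gromov–Wasserstein problem is to minimise

$$\mathbb E\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big)^2$$

over couplings of $\pi_0$ and $\pi_1$, where $(X,Y)$ and $(X',Y')$ are independent draws from the coupling. Its value is $\sum_i(\lambda_i-\mu_i)^2$ (Delon, Desolneux and Salmona 2022; see also Dandapanthula et al. 2025). The value is attained by every map

$$
x\mapsto R'\operatorname{diag}\big(\sqrt{\mu_i/\lambda_i}\big)R^\top x,\tag{2}
$$

where $R,R'$ are orthogonal, $R^\top S_0R=\operatorname{diag}(\lambda_i)$ and $R'^\top S_1R'=\operatorname{diag}(\mu_i)$.

## 3 Methodology

We first find the objective that IPML decreases, then describe its minimisers, and finally show that the iterates reach them. Throughout, $|\cdot|$ is the Euclidean norm on matrices and tuples.

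### 3.1 The Objective that IPML Minimises

Define

$$
E(A)=\operatorname{tr}(S_1\Sigma_T^{-1})+\sum_{k=1}^T\Big(|A_k|^2+\varepsilon\operatorname{tr}\Sigma_{k-1}^{-1}\Big).
$$

**Lemma 1** (Descent). *Up to an additive constant, $E(A)=2\min_BD_{\rm KL}(\mathbb P_B\|\mathbb Q_A)$. With $\Gamma_k$ the covariances of $\mathbb P_{\beta(A)}$,*

$$
\Phi(A)_k=A_k-\tfrac\varepsilon2\,\nabla_{A_k}E(A)\,\Gamma_{k-1}^{-1},\qquad E(\Phi(A))\le E(A)-|A-\Phi(A)|^2\tag{3}
$$

*(see Appendix B for proof).*

The fixed points of $\Phi$ are thus the critical points of $E$. The objective measures how far a forward Euler chain is from being a backward Euler chain. It does not contain the prior.

### 3.2 Aligned Chains

For $\lambda,\mu>0$, let $z(\lambda,\mu)=(z_0,\dots,z_{T+1})$ solve

$$
\min\ \sum_{k=1}^{T+1}\frac{z_k}{z_{k-1}}\qquad\text{subject to}\quad z_0=\lambda,\quad z_{T+1}=\mu,\quad z_1,\dots,z_T\ge\varepsilon.\tag{4}
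$$

In the variables $\ln z_k$ this problem is coercive and strictly convex. Its unique solution is characterised by feasibility together with

$$
z_k^2\ge z_{k-1}z_{k+1},\quad\text{with equality if } z_k>\varepsilon\qquad(1\le k\le T).\tag{5}
$$

If $\min(\lambda^T\mu,\lambda\mu^T)>\varepsilon^{T+1}$, the solution is the geometric progression

$$z_k=\lambda^{1-k/(T+1)}\mu^{k/(T+1)},$$

and $z_1,\dots,z_T>\varepsilon$. Otherwise at least one of $z_1,\dots,z_T$ equals $\varepsilon$.

**Definition 1** (Aligned chains). For a permutation $\sigma$ of $\{1,\dots,d\}$, put $z_{k,i}=z_k(\lambda_i,\mu_{\sigma(i)})$. The set $\mathcal A_\sigma$ consists of the tuples

$$
A_k=R_k\operatorname{diag}\Big(\sqrt{(z_{k,i}-\varepsilon)/z_{k-1,i}}\Big)R_{k-1}^\top ,
$$

where $R_0,\dots,R_T$ are orthogonal, $R_0^\top S_0R_0=\operatorname{diag}(\lambda_i)$ and $R_T^\top S_1R_T=\operatorname{diag}(\mu_{\sigma(i)})$.

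The intermediate frames $R_1,\dots,R_{T-1}$ are free, reflecting the symmetry noted in the introduction. The set $\mathcal A_{\rm id}$ pairs the principal axes in order of variance.

**Lemma 2** (Landscape). *The function $E$ has finitely many critical values, and its set of global minimisers is $\mathcal A_{\rm id}$. At every other critical point its Hessian has a negative eigenvalue (see Appendix C for proof).*

### 3.3 The Limit of IPML

**Theorem 1** (Limit with infinite data). *Fix any $d,T,\gamma,S_0,S_1$.*

*(a) For every linear prior, $A^{(n)}$ converges to a fixed point of $\Phi$.*

*(b) For Lebesgue-almost every linear prior, the limit belongs to $\mathcal A_{\rm id}$.*

*(c) If $\varepsilon<\min(\lambda_d,\mu_d)$ and every $A^{(0)}_k$ is invertible, the limit belongs to $\mathcal A_\sigma$ for some $\sigma$.*

*(See Appendix D for proof.)*

If the regression is restricted to linear maps, (1) depends on the marginals only through second moments. Theorem 1 then holds for arbitrary centred marginals with covariances $S_0,S_1$, including empirical ones.

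**Corollary 1** (The limiting coupling). *Let $A\in\mathcal A_{\rm id}$. Under $\mathbb Q_A$, the pairs $\big((R_0^\top X_0)_i,(R_T^\top X_T)_i\big)$ are independent, with variances $\lambda_i$ and $z_{T,i}$ and correlation*

$$
\rho_i=\prod_{k=1}^T(1-\varepsilon/z_{k,i})^{1/2}.
$$

*This correlation is nonzero if and only if $\min(\lambda_i^T\mu_i,\lambda_i\mu_i^T)>\varepsilon^{T+1}$. As $\Delta t\to0$, the covariance eigenvalues at time $t$ tend to $\lambda_i^{1-t}\mu_i^t$, and*

$$
\rho_i\to\exp\Big(-\frac\gamma2\int_0^1\lambda_i^{t-1}\mu_i^{-t}\,dt\Big).
$$

*If then $\gamma\to0$, every limit point of the law of $(X_0,X_T)$ is induced by a Gromov–Wasserstein map (2).*

*Proof.* The coordinates of $R_k^\top X_k$ are independent scalar chains with variances $z_{k,i}$. The squared correlation across step $k$ is $1-\varepsilon/z_{k,i}$, and correlations multiply along a Gaussian Markov chain. The threshold is the dichotomy following (5). For small $\Delta t$ all the sequences are geometric, and $\ln\rho_i$ is a Riemann sum up to $O(\Delta t)$. Finally, $\rho_i\to1$ as $\gamma\to0$, and the frames range over a compact set. ∎

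### 3.4 Finite Samples and Gaussian Process Priors

The exceptional set in Theorem 1(b) can contain Brownian motion. For example, if $S_0=\operatorname{diag}(2,1)$ and $S_1=\operatorname{diag}(1,2)$, the iterates stay diagonal and the axes are never exchanged. Sampling removes such exceptions.

In *sampled IPML*, iteration $n$ draws $N$ fresh paths $X^j$ from $\mathbb Q_{A^{(n-1)}}$ and fits $\hat B$. It then draws $N$ fresh paths $Y^j$ from $\mathbb P_{\hat B}$ and fits $A^{(n)}$. The fits are

$$
\begin{aligned}
\hat B&=\arg\min_B\ \varepsilon^{-1}\sum_{j,k}|X^j_{k-1}-B_kX^j_k|^2+J^-(B),\\
A^{(n)}&=\arg\min_A\ \varepsilon^{-1}\sum_{j,k}|Y^j_k-A_kY^j_{k-1}|^2+J^+(A),
\end{aligned}\tag{6}
$$

where $J^\pm$ are fixed convex quadratic functions. Taking $J^\pm=0$ gives maximum likelihood. The GP posterior mean also has this form when each drift coordinate has kernel $\kappa(t,t')\,x^\top x'$, with $\kappa$ strictly positive definite on the grid, and a mean that is linear in $x$. In particular the GP mean may be the prior drift, as Vargas et al. propose.

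**Theorem 2** (Limit with finite data). *Fix $d,T,\gamma,S_0,S_1,J^\pm$, any linear prior, and $\delta>0$. There is a constant $C$ such that, for every $N\ge C$, with probability at least $1-1/N$,*

$$
\operatorname{dist}(A^{(n)},\mathcal A_{\rm id})\le\delta\qquad\text{for all }n\text{ with }\ C\ln^2N\le n\le e^{\sqrt N/C}
$$

*(see Appendix E for proof).*

At a fixed step size, then, a fixed GP prior and a large sample do not keep IPML near the bridge.

## 4 Related Methodology

**Exact IPF.** For Gaussian marginals, exact IPF converges geometrically to the bridge (De Bortoli et al. 2021; Akyildiz, Del Moral and Míguez 2024). On compact spaces, its iterates are stable under perturbations of the marginals, uniformly in the iteration number (Deligiannidis, De Bortoli and Doucet 2021). These results concern exact time reversal. In our setting, fitting the full conditional covariances would recover exact IPF for the discretised prior, so the effect we describe comes from fixing the variance.

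**Prior forgetting.** The loss of the prior in regression-based IPF is a known practical difficulty, and one motivation for bridge matching (Shi et al. 2023; Kholkin et al. 2024). Tang et al. (2024) use the same next-state regression as IPML. Tamogashev and Whitammer (2025) report gains from learning the variance as well. To our knowledge, earlier work neither proves that the fixed-variance iteration converges nor identifies its limit. De Bortoli et al. (2021) use a different regression target, to which our theorems do not apply.

**Wake–sleep and nonconvex descent.** IPML has the form of the wake–sleep algorithm (Hinton et al. 1995), whose two phases minimise opposite KL divergences. Ikeda, Amari and Nakahara (1998) showed that for factor analysis the two phases can be analysed through a single divergence. Lemma 1 is a version of their idea for chains. The rotations in Appendix C follow the analysis of trace functions on the orthogonal group by Brockett (1991). Our treatment of saddles adapts the null-set argument of Lee et al. (2019) and the thin-region argument of Jin et al. (2017). The new parts are the solution of the landscape, its link to Gromov–Wasserstein alignment, and the two limit theorems.

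## 5 Worked Examples

### 5.1 Equal Marginals

Take $d=1$, $S_0=S_1=1$, $\varepsilon<1$ and a Brownian prior. By (1), the $A_k^{(n)}$ stay positive, so Theorem 1(c) gives $A_k^{(n)}\to\sqrt{1-\varepsilon}$. The limit has variance $1$ at all times, and its drift tends to $-\gamma x/2$ as $\Delta t\to0$.

The bridge has endpoint covariance $(\sqrt{4+\gamma^2}-\gamma)/2$. Its variance at time $t$ is therefore

$$
1+t(1-t)\big(\sqrt{4+\gamma^2}-2\big).
$$

The discrepancy does not shrink with $\Delta t$. Hence, even with infinite data, no error bound can both hold uniformly over large $n$ and vanish with $\Delta t$. The contractive case of Conjecture 1 in Vargas et al. would give such a bound if its contraction constant were uniform in $\Delta t$ and its projection error vanished. That scenario is therefore ruled out.

### 5.2 Rotated Marginals

Let $S_1\ne S_0$ be an orthogonal conjugate of $S_0$, and let $\varepsilon<\lambda_d$. On $\mathcal A_{\rm id}$ we have $z_{k,i}=\lambda_i$, so the limit matches both marginals exactly. At small noise its coupling approaches the orthogonal map $R_TR_0^\top$. The Brownian bridge problem instead approaches the optimal transport map, which is symmetric positive definite and is not orthogonal here. A diagnostic that checks only the endpoint marginals cannot tell the two apart.

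## 6 Limitations and Opportunities

The constant in Theorem 2 depends on $\Delta t$ and the other fixed parameters, and we do not quantify this dependence. Our results are compatible with IPML being accurate when stopped early, as in the five-iteration runs of Vargas et al.

Theorem 1 allows nonparametric regression only because the linear drifts form an invariant class. We have not proved stability under nonlinear perturbations, and Theorem 2 is restricted to linear kernels. The rotation symmetry holds for all marginals, but Lemma 1 uses Gaussian structure. The long-run behaviour for non-Gaussian marginals with nonlinear regression remains open.

### Conclusion

Between Gaussian marginals, IPML left to run has a definite destination. It minimises the disagreement between its forward and backward Euler chains, and the minimisers align principal axes as Gromov–Wasserstein matching does.

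# Appendix

## A Conventions Across Proofs

Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$. Since $E(A)\ge|A|^2$, the sublevel sets of $E$ are compact.

We use Theorem 3.2 of Absil, Mahony and Andrews (2005). Let $f$ be real analytic on a Euclidean space. Suppose that a sequence satisfies

$$f(x_n)-f(x_{n+1})\ge c\,|\nabla f(x_n)|\,|x_{n+1}-x_n|,$$

and that $f(x_{n+1})=f(x_n)$ implies $x_{n+1}=x_n$. Then either $|x_n|\to\infty$ or $x_n$ converges.

## B Proof of the Descent Lemma

Let $\mathcal Q$ and $\mathcal P$ be the covariance matrices of whole paths under $\mathbb Q_A$ and $\mathbb P_B$. Their determinants are $\varepsilon^{Td}\det S_0$ and $\varepsilon^{Td}\det S_1$. Hence $2D_{\rm KL}(\mathbb P_B\|\mathbb Q_A)$ differs by a constant from $F(A,B)=\operatorname{tr}(\mathcal Q^{-1}\mathcal P)$.

Factorising $\mathbb Q_A$ forwards gives

$$F(A,B)=\mathbb E\Big[Y_0^\top S_0^{-1}Y_0+\varepsilon^{-1}\sum_k|Y_k-A_kY_{k-1}|^2\Big].$$

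Writing $\alpha=\alpha(B)$, the orthogonality of regression residuals yields

$$
F(A,B)=F(\alpha,B)+\varepsilon^{-1}\sum_k\operatorname{tr}\big[(A_k-\alpha_k)\Gamma_{k-1}(A_k-\alpha_k)^\top\big].\tag{7}
$$

Now factorise $\mathbb Q_A$ backwards, writing $\beta=\beta(A)$. Given $X_k$, the variable $X_{k-1}$ is $\mathcal N(\beta_kX_k,\varepsilon U_k^{-1})$, where $U_k=A_k^\top A_k+\varepsilon\Sigma_{k-1}^{-1}$. Under $\mathbb P_B$ we have $Y_{k-1}-\beta_kY_k=(B_k-\beta_k)Y_k+\sqrt\varepsilon\,\xi_k'$, and the two terms are independent. Therefore

$$
F(A,B)=\operatorname{tr}(\Sigma_T^{-1}S_1)+\sum_k\operatorname{tr}U_k+\varepsilon^{-1}\sum_k\operatorname{tr}\big[U_k(B_k-\beta_k)\Gamma_k(B_k-\beta_k)^\top\big].
$$

The first two terms equal $E(A)$. The last is nonnegative and vanishes at $B=\beta$. Thus $E(A)=\min_BF(A,B)=F(A,\beta(A))$.

It follows that $\nabla E(A)=\nabla_AF(A,B)$ at $B=\beta(A)$. By (7), its $k$th component is $(2/\varepsilon)(A_k-\Phi(A)_k)\Gamma_{k-1}$. Finally, $E(\Phi(A))\le F(\Phi(A),\beta(A))$, so the inequality in (3) follows from (7) and $\Gamma_{k-1}\succeq\varepsilon I$. ∎

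## C Proof of the Landscape Lemma

### C.1 Moving Frames

Given orthogonal $R_0,\dots,R_T$ and symmetric $H_1,\dots,H_T$, set

$$
Z_0=R_0^\top S_0R_0,\qquad Z_k=H_k^2+\varepsilon I\ \ (1\le k\le T),\qquad Z_{T+1}=R_T^\top S_1R_T,
$$

and define

$$
A_k=R_kH_kZ_{k-1}^{-1/2}R_{k-1}^\top.\tag{8}
$$

The tuple $A$ depends smoothly on these parameters. By induction $\Sigma_k=R_kZ_kR_k^\top$, and so

$$
E(A)=\sum_{k=1}^{T+1}\operatorname{tr}(Z_{k-1}^{-1}Z_k).\tag{9}
$$

Every $A$ has such a representation with $H_k\succeq0$. To obtain one, choose $R_0$ and successively take polar decompositions $A_kR_{k-1}Z_{k-1}^{1/2}=R_kH_k$.

For orthogonal $O$ and $1\le k\le T+1$, a *twist at $k$ by $O$* replaces $H_j$ by $O^\top H_jO$ for $k\le j\le T$, and $R_j$ by $R_jO$ for $\min(k,T)\le j\le T$. It conjugates $Z_k,\dots,Z_{T+1}$ by $O$, so it changes only the $k$th term of (9). If $k\le T$ and $OH_k=H_k$, then by (8) it leaves $A$ unchanged.

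### C.2 Critical Points

**Lemma 3** (Normal form). *Every critical point has a representation (8) with $H_k\succeq0$ and all $Z_k=\operatorname{diag}(z_{k,i})$ diagonal, where $z_{0,i}=\lambda_i$ and $z_{T+1,i}=\mu_{\sigma(i)}$ for a permutation $\sigma$. In any such representation,*

$$
(z_{k,i}-\varepsilon)\,(z_{k,i}^2-z_{k-1,i}z_{k+1,i})=0\qquad(1\le k\le T).\tag{10}
$$

*Proof.* Start with a representation in which $H_k\succeq0$. Twisting at $k$ by $e^{s\Omega}$, with $\Omega$ skew, changes $E$ at rate $\operatorname{tr}(\Omega[Z_{k-1}^{-1},Z_k])$. This vanishes for every skew $\Omega$, so consecutive $Z_k$ commute.

Varying $H_k$ among symmetric matrices gives $H_k\Lambda_k+\Lambda_kH_k=0$, where

$$\Lambda_k=Z_{k-1}^{-1}-Z_k^{-1}Z_{k+1}Z_k^{-1}.$$

The matrix $H_k=(Z_k-\varepsilon I)^{1/2}$ commutes with $\Lambda_k$, so $\Lambda_kH_k=0$. Equivalently,

$$
Z_{k+1}=Z_kZ_{k-1}^{-1}Z_k\quad\text{on the range of }H_k.\tag{11}
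$$

Replacing every $R_j$ by $R_jO$ and every $H_j$ by $O^\top H_jO$ preserves $A$ and conjugates all the $Z_j$. We may therefore assume that $Z_0=\operatorname{diag}(\lambda_i)$ and that $Z_1$ is diagonal.

Suppose $Z_0,\dots,Z_k$ are diagonal, with $1\le k\le T$. The range and kernel of $H_k$ are coordinate subspaces. Both are invariant under $Z_{k+1}$, because it commutes with $Z_k$. On the range, $Z_{k+1}$ is diagonal by (11). Twist at $k$ by a matrix that is the identity on the range and diagonalises $Z_{k+1}$ on the kernel. This preserves $A$ and $Z_0,\dots,Z_k$, and makes $Z_{k+1}$ diagonal. Induction gives the representation, and (11) gives (10). ∎

Call $(k,i)$ a *cut* if $1\le k\le T$ and $z_{k,i}=\varepsilon$. By (10), $\ln z_{k,i}$ is affine in $k$ between consecutive cuts or endpoints. The permutation and the set of cuts thus determine all the $z_{k,i}$, and hence the value (9). So there are finitely many critical values.

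### C.3 Critical Points Without Negative Curvature

Let $A$ be critical with positive semidefinite Hessian. Then $E$ has nonnegative second derivative along every smooth curve through $A$. We show that $A\in\mathcal A_{\rm id}$. Among the normal forms of $A$, choose one that minimises $\sum_i\mu_{\sigma(i)}/\lambda_i$.

At a cut $(k,i)$, changing the entry $(H_k)_{ii}$ from $0$ to $s$ changes $E$ by

$$s^2\big(1/z_{k-1,i}-z_{k+1,i}/\varepsilon^2\big)+O(s^4).$$

Hence $z_{k,i}^2\ge z_{k-1,i}z_{k+1,i}$ there. Together with (10) this is (5), so $A\in\mathcal A_\sigma$.

Suppose that $\lambda_i>\lambda_j$ but $\mu_{\sigma(i)}<\mu_{\sigma(j)}$. Let $O_\varphi$ be the rotation by angle $\varphi$ in the $(i,j)$ plane. For positive diagonal matrices $D,D'$,

$$
\operatorname{tr}(D^{-1}O_\varphi^\top D'O_\varphi)=\operatorname{tr}(D^{-1}D')+\sin^2\!\varphi\;\frac{(D_{ii}-D_{jj})(D'_{ii}-D'_{jj})}{D_{ii}D_{jj}}.\tag{12}
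$$

Let $k$ be the first index with $z_{k,i}\le z_{k,j}$. Then $1\le k\le T+1$ and $z_{k-1,i}>z_{k-1,j}$. If $z_{k,i}=z_{k,j}$, then $k\le T$. Each of the three possible cases is contradictory.

1. **$z_{k,i}<z_{k,j}$.** By (12), twisting at $k$ by $O_\varphi$ gives a negative second derivative.

2. **$z_{k,i}=z_{k,j}=\varepsilon$.** Twisting at $k$ by the transposition of coordinates $i$ and $j$ preserves $A$. It gives another normal form, with $\sigma(i)$ and $\sigma(j)$ exchanged. This strictly decreases $\sum_l\mu_{\sigma(l)}/\lambda_l$.

3. **$z_{k,i}=z_{k,j}>\varepsilon$.** By (10), $z_{k+1,i}<z_{k+1,j}$. Twist at $k+1$ by $O_\varphi$. In the $(i,j)$ block, also replace $Z_k$ by
$$
Z_{k-1}^{1/2}M_\varphi^{1/2}Z_{k-1}^{1/2},\qquad M_\varphi=Z_{k-1}^{-1/2}O_\varphi^\top Z_{k+1}O_\varphi Z_{k-1}^{-1/2}.
$$
At $\varphi=0$ this is the original block, by (10). For small $\varphi$ it exceeds $\varepsilon I$, so $H_k$ varies smoothly. Only terms $k$ and $k+1$ of (9) change. The block contributes to them a total of
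$$
2\operatorname{tr}M_\varphi^{1/2}=2\Big(\operatorname{tr}M_\varphi+2\sqrt{\det M_\varphi}\Big)^{1/2}.
$$
The determinant is constant. By (12), the trace decreases by a positive multiple of $\sin^2\varphi$. The second derivative is again negative.

So no such pair $i,j$ exists. After reordering coordinates with equal $\lambda_i$, we obtain $A\in\mathcal A_{\rm id}$.

The minimum of $E$ is attained, necessarily at a critical point with positive semidefinite Hessian. By (9), $E$ is constant on $\mathcal A_{\rm id}$. Hence $\mathcal A_{\rm id}$ is exactly the set of minimisers, and Lemma 2 follows. ∎

## D Proof of the Limit with Infinite Data

Let $\mathcal S$ be the set of fixed points outside $\mathcal A_{\rm id}$. It is compact, because there are finitely many critical values and the sublevel sets are compact.

**Lemma 4** (Thin trapping sets). *For each $A^*\in\mathcal S$ there are an open ball $\mathcal B$ centred at $A^*$ and constants $\tau,C>0$, $\theta>1$ with the following property. Let $\Psi_1,\dots,\Psi_m$ be $C^1$ maps with $\|D\Psi_j-D\Phi\|\le\tau$ on $\mathcal B$. The set of $A\in\mathcal B$ such that $\Psi_j\circ\dots\circ\Psi_1(A)\in\mathcal B$ for all $j\le m$ has Lebesgue measure at most $C\theta^{-m}$.*

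*Proof.* By (3),

$$L:=D\Phi(A^*)=I-\Pi\,\nabla^2E(A^*),$$

where $\Pi:(V_k)\mapsto(\frac\varepsilon2V_k\Gamma_{k-1}^{-1})$ is symmetric positive definite. Thus $L$ is self-adjoint for the inner product $\langle u,\Pi^{-1}v\rangle$, whose norm we write as $\|\cdot\|_*$. By Lemma 2, $L$ has an eigenvalue greater than $1$.

Let $\mathcal V$ be the sum of the eigenspaces with eigenvalue of modulus greater than $1$, and let $1+4a$ be the smallest such modulus. Write $v=v_u+v_c$ for the orthogonal decomposition with $v_u\in\mathcal V$. Choose $\mathcal B$ and $\tau$ so small that $\|D\Psi_j-L\|_*\le a$ on $\mathcal B$.

Suppose two points of $\mathcal B$ differ by $v$, with $\|v_c\|_*\le\|v_u\|_*$. Their images under $\Psi_j$ differ by $v'=Lv+w$, where $\|w\|_*\le2a\|v_u\|_*$. With $\theta=1+2a$, this gives

$$
\|v'_u\|_*\ge\theta\|v_u\|_*\ge\|v'_c\|_* .
$$

The cone condition is therefore preserved, and the $\mathcal V$ component grows by a factor of at least $\theta$ at each step. Consequently the trapped set meets each translate of $\mathcal V$ in a set of diameter at most $C\theta^{-m}$. Fubini's theorem finishes the proof. ∎

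**Proof of Theorem 1(a).** By (3), the orbit stays in a compact sublevel set. On that set, $|\nabla E(A)|\le C|A-\Phi(A)|$. The inequality in (3) then gives both hypotheses of the theorem quoted in Appendix A. So the orbit converges, and its limit is fixed by continuity.

**Proof of Theorem 1(b).** Cover $\mathcal S$ by finitely many balls from Lemma 4. An orbit converging to a point of $\mathcal S$ eventually stays in one of them. By Lemma 4 with $\Psi_j=\Phi$, the points whose orbits never leave a given ball form a null set. It remains to show that preimages of null sets under $\Phi$ are null.

At the zero tuple, the derivative of $\beta$ is $(V_k)\mapsto(\varepsilon^{-1}\Sigma_{k-1}V_k^\top)$, which is invertible. The same holds for $\alpha$, and $\beta(0)=0$. The analytic function $\det D\Phi$ is therefore not identically zero. So $\Phi$ is a local diffeomorphism outside a closed null set, which proves the claim.

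**Proof of Theorem 1(c).** From (1), $\Phi(A)_k=\Gamma_k\Sigma_k^{-1}A_k\Sigma_{k-1}\Gamma_{k-1}^{-1}$. Hence

$$
\det\Phi(A)_k=r_k(A)\det A_k,\qquad r_k(A)=\frac{\det\Gamma_k\,\det\Sigma_{k-1}}{\det\Sigma_k\,\det\Gamma_{k-1}}>0 .\tag{13}
$$

In particular, every $A_k^{(n)}$ is invertible.

Put the limit $A^*$ in normal form. Then $\beta(A^*)_k=R_{k-1}Z_{k-1}^{1/2}H_kZ_k^{-1}R_k^\top$. Downward induction using (10) gives $\Gamma_k=R_kZ_{k+1}R_k^\top$, so

$$
r_k(A^*)=\prod_i\frac{z_{k-1,i}\,z_{k+1,i}}{z_{k,i}^2}.
$$

A factor without a cut equals $1$. A factor with a cut is at least $1$, since all the $z$'s, including the endpoints, are at least $\varepsilon$.

Suppose there is a cut, and let $k$ be the smallest index at which one occurs. Then $z_{k-1,i}>\varepsilon$ for every $i$, so $r_k(A^*)>1$. By (13), $|\det A^{(n)}_k|$ is positive and eventually increasing. This contradicts $\det A_k^*=0$. Hence there are no cuts, every sequence $z_{\cdot,i}$ is geometric, and $A^*\in\mathcal A_\sigma$. ∎

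## E Proof of the Limit with Finite Data

Put $p=(T+1)d$, $q=p(p+1)/2$ and $\eta=N^{-1/4}$. Throughout, $N$ is sufficiently large.

**Step 1: The random maps are close to $\Phi$.** A forward path can be written as $L_A\zeta$ and a backward path as $L'_B\zeta'$, where $\zeta,\zeta'$ are standard Gaussian in $\mathbb R^p$. The matrices $L_A$ and $L'_B$ are polynomial in $A$ and $B$, with constant nonzero determinants.

Let $W_n,W_n'$ be the empirical second-moment matrices of the $N$ vectors $\zeta$ and the $N$ vectors $\zeta'$ used in iteration $n$. All these matrices are independent. Dividing (6) by $N$ and solving the normal equations gives

$$
A^{(n)}=\Psi_n(A^{(n-1)}),\qquad\Psi_n=\Psi(\,\cdot\,;W_n,W_n',1/N).
$$

Here $\Psi(A;W,W',s)$ is smooth for $W,W'\succ0$ and $s\ge0$, and $\Psi(\,\cdot\,;I,I,0)=\Phi$.

Call iteration $n$ *good* if $|W_n-I|\le\eta$ and $|W_n'-I|\le\eta$. By Bernstein's inequality, this fails with probability at most $Ce^{-c\sqrt N}$. So, with probability at least $1-1/(2N)$, all iterations up to $n_{\max}=e^{\sqrt N/C}$ are good. At a good iteration, $\Psi_n$ is within $C\eta$ of $\Phi$ in the $C^1$ norm on any fixed compact set.

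**Step 2: Sublevel sets are invariant.** Choose $e_0>\min E$ below all other critical values, and so close to $\min E$ that $\{E\le e_0\}$ lies within distance $\delta$ of $\mathcal A_{\rm id}$. Choose $e_1$ above $e_0$, $E(A^{(0)})$ and all critical values. Put $\mathcal K=\{E\le e_1\}$ and $g(A)=|A-\Phi(A)|$.

On $\mathcal K$, the gradient identity in (3) and the local Lipschitz continuity of $\nabla E$ give $|\nabla E(\Phi(A))|\le Cg(A)$. At a good iteration, Taylor's formula and (3) then give

$$
E(\Psi_n(A))\le E(A)-g(A)^2+Cg(A)\eta+C\eta^2\le E(A)-\tfrac12g(A)^2+C\eta^2.\tag{14}
$$

For $e\in\{e_0,e_1\}$, the function $g$ is bounded away from zero on a band $\{e-c\le E\le e\}$. In this band, (14) decreases $E$. Below it, (14) increases $E$ by less than $c$. Thus good iterations preserve both $\mathcal K$ and $\{E\le e_0\}$.

**Step 3: The iterates have bounded densities.** We claim that, for $n\ge1$ and every measurable set $\mathcal U$,

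$$
\Pr\big(A^{(n)}\in\mathcal U,\ \text{iterations }1,\dots,n\text{ good}\big)\le CN^q\operatorname{Leb}(\mathcal U).\tag{15}
$$

A Wishart matrix of size $p$ with $p+1$ degrees of freedom has a bounded density. Adding independent matrices preserves the bound, so $W_n'$ has density at most $CN^q$.

Condition on the earlier iterations and on $W_n$, all assumed good. Then $\hat B$ lies in a fixed compact set. The second-moment matrix $G=L'_{\hat B}W_n'L'^{\top}_{\hat B}$ of the backward paths has density at most $CN^q$, and it is bounded when iteration $n$ is good. In terms of its $d\times d$ blocks, the normal equations for $A=A^{(n)}$ are

$$
G_{k,k-1}=A_kG_{k-1,k-1}+\frac{\varepsilon}{2N}\nabla_{A_k}J^+(A).
$$

With the other blocks on or below the diagonal fixed, these express $(G_{k,k-1})_k$ as an affine function of $A$ with bounded Jacobian. Changing variables and integrating over the other blocks, which range over a bounded set, proves (15).

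**Step 4: The iterates do not linger near saddles.** Take finitely many balls from Lemma 4 whose concentric open half-radius balls cover $\mathcal S$. Choose $m=\lceil C\ln N\rceil$ so that $\theta^{-m}\le N^{-q-2}$ for each of them.

The maps $\Psi_{n+1},\dots,\Psi_{n+m}$ are independent of the first $n$ iterations. Condition on these maps and apply Lemma 4 and (15). The probability that iterations $1,\dots,n+m$ are good and that $A^{(n)},\dots,A^{(n+m)}$ all lie in a given ball is at most $CN^{-2}$.

Take a union bound over the balls and over $1\le n\le\ln^3N$, and combine it with Step 1. With probability at least $1-1/N$, all iterations up to $n_{\max}$ are good and none of these trapping events occurs. We work on this event from now on.

**Step 5: The energy falls to $e_0$.** Suppose $1\le n\le\ln^3N$ and $E(A^{(n)})>e_0$. We claim that

$$
\sum_{j=n}^{n+m-1}g(A^{(j)})^2\ge c/m.\tag{16}
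$$

If $A^{(n)}$ lies in none of the half-radius balls, it lies in a fixed compact set without fixed points. Then $g(A^{(n)})\ge c$, which gives (16).

Otherwise, the orbit leaves the corresponding full ball within $m$ steps, and so travels a distance of at least $c$. Step $j$ has length at most $g(A^{(j)})+C\eta$, and $m\eta\to0$. The Cauchy–Schwarz inequality gives (16) in this case too.

By (14) and (16), these $m$ steps lower $E$ by at least

$$\frac{c}{2m}-Cm\eta^2\ge\frac{c}{4m}.$$

Since $0\le E\le e_1$ along the orbit, at most $Cm$ consecutive blocks of $m$ steps can begin above level $e_0$. The orbit therefore enters $\{E\le e_0\}$ by iteration $Cm^2\le C\ln^2N$. By Step 2 it stays there up to iteration $n_{\max}$, which proves Theorem 2. ∎
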